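\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{An Elementary Stability Proof for a Distributed Deep Neural Network Observer under Event-Triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the uniform ultimate bound of Zegers, Sun, Chowdhary, and Dixon on the error of a distributed, event-triggered observer with deep neural networks. The setting is theirs: the plant trajectory, disturbance, and activation functions are bounded, the gain satisfies a matrix inequality, and the outer weights are adapted through a projection with the two standard properties. The original argument uses Filippov solutions and a nonsmooth chain rule. Here, the bound is obtained by adding two scalar inequalities and completing squares, and one constant improves as a result. A closed-form example shows that the bound can fail if the projection only keeps the weights bounded.
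\end{abstract}

\section{Introduction}
In distributed state estimation, each agent of a sensor network measures part of the state of a plant and recovers the remainder by communicating with its neighbors. Event-triggering limits this communication, since an agent transmits only when its last message has become too inaccurate. When the plant model is unknown, each agent can also learn it with a deep neural network (DNN), adapting the outer layer online and retraining the inner layers from time to time, as in \cite{joshi}.

In \cite{zegers}, the authors combined these ideas and proved that the estimation error is uniformly ultimately bounded (UUB), with an explicit rate and radius. Because broadcasts and retraining make the vector field jump, their proof passes to a Filippov differential inclusion. It then applies the Clarke gradient, the chain rule of \cite{shevitz}, and the set-valued calculus of \cite{paden}, followed by a sequence of upper bounds. More recent results treat linear plants under dynamic triggering \cite{liu} and neural interval observers under continuous communication \cite{vu}. These concern different observers, and we know of no other proof of \cite[Theorem 1]{zegers}.

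In this paper, we prove that theorem with single-variable calculus, for the same observer, trigger, and range of parameters. Three observations shorten the argument. First, neither the state estimates nor the outer weights jump, so it suffices to differentiate between switching times, and all of the nonsmooth analysis can be omitted. Second, the plant enters the error system only through its velocity, so no approximation theorem is needed. Third, the dynamics and the trigger each give one inequality in the norms of two error signals, and the sum of the two inequalities gives the result. The proof also reduces the constant $\delta$ in the ultimate bound to $\delta/4$. As in \cite{zegers}, the projection in the update law must keep the weights bounded and must not contribute positively to the Lyapunov derivative. We verify both properties for the standard operator and show that the second cannot be dropped.

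The Lyapunov function, the cancellation produced by the update law, and the final integration are those of \cite{zegers} and are classical in adaptive control \cite{ioannou}. Treating the trigger as an inequality that holds along the trajectory follows \cite{tabuada}. Adding this inequality to a Lyapunov derivative is the S-procedure, which is used for event-triggered systems in, e.g., \cite{donkers}. The contribution is the shorter proof, and these techniques are not claimed as new.

Sections \ref{sec:prelim}--\ref{sec:observer} recall the problem and the observer. Section \ref{sec:stability} contains the proof, Section \ref{sec:example} gives the example, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For matrices of equal size, $\langle X,Y\rangle\triangleq\tr(X^\top Y)$ and $\|X\|_F^2\triangleq\langle X,X\rangle$. The symbols $I_n$, $1_N$, and $\otimes$ stand for the identity matrix, the vector of ones, and the Kronecker product, and $[a]_+\triangleq\max\{a,0\}$. Positive definite matrices are symmetric. Dropping the agent index from a vector means stacking over all agents, and dropping it from a matrix means forming the block diagonal matrix.

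\subsection{Graphs}
Let $\mathcal G$ be a fixed undirected graph on $\mathcal V\triangleq\{1,\dots,N\}$, $N\geq2$, with weights $a_{ij}=a_{ji}\geq0$ and $a_{ii}=0$. Its Laplacian $L$ is given by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. Thus, $L=L^\top$ and $L1_N=0$.

\section{System Dynamics and Network Topology}
The plant and the measurement of agent $i\in\mathcal V$ are
\begin{equation}
\dot x_0=f(x_0)+d(t),\qquad y_i=C_ix_0,
\label{plant}
\end{equation}
where $x_0(t)\in\mathbb R^n$, the functions $f$ and $d$ are unknown, and $C_i\in\mathbb R^{m\times n}$ is known. Messages travel along the edges of $\mathcal G$. The four assumptions of \cite{zegers} are retained.

\begin{assumption}\label{a1}
The drift $f$ is locally Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
The signal $d$ is bounded and continuous.
\end{assumption}
\begin{assumption}\label{a3}
The graph $\mathcal G$ is connected.
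\end{assumption}
\begin{assumption}\label{a4}
The trajectory $x_0$ stays in a compact set $\mathcal D$ for all $t\geq0$.
\end{assumption}

\noindent The analysis uses only two consequences of these assumptions: $\dot x_0$ is bounded and continuous, and $L\neq0$.

\section{Objective}
Agent $i$ computes an estimate $\hat x_i$ of $x_0$ and broadcasts it at times $0=t_0^i<t_1^i<\cdots$. Its latest message is $\tilde x_i(t)\triangleq\hat x_i(t_k^i)$ for $t\in[t_k^i,t_{k+1}^i)$. The estimation, sampling, and output errors are
\begin{equation*}
\begin{gathered}
e_{1,i}\triangleq\hat x_i-x_0,\qquad e_{2,i}\triangleq\tilde x_i-\hat x_i,\\
e_{3,i}\triangleq C_i\hat x_i-y_i=C_ie_{1,i}.
\end{gathered}
\end{equation*}
The goal is to bound $\|e_1(t)\|^2$ by an explicit constant plus an exponentially decaying term.

\section{Observer Development}\label{sec:observer}
Let $\sigma$ be a bounded continuous activation map with values in $\mathbb R^q$, and let $\widehat\Phi_i$ be the inner DNN of agent $i$. The map $\widehat\Phi_i$ is continuous and may be replaced by another continuous map at training times, which have no finite accumulation point. With $\hat\sigma_i\triangleq\sigma(\widehat\Phi_i(\hat x_i))$, the observer of \cite{zegers} is
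\begin{equation}
\begin{aligned}
\dot{\hat x}_i&=\widehat W_i^\top\hat\sigma_i+K_1(z_i-C_i^\top e_{3,i}),\\
z_i&\triangleq\textstyle\sum_j a_{ij}(\tilde x_j-\tilde x_i).
\end{aligned}
\label{observer}
\end{equation}
The symmetric gain $K_1$ is required to satisfy
\begin{equation}
\begin{gathered}
\tfrac12(A+A^\top)\geq k_1I_{nN},\\
A\triangleq(I_N\otimes K_1)C^\top C+L\otimes K_1,
\end{gathered}
\label{gain}
\end{equation}
which is \cite[(12)]{zegers}. The constant $k_1$ is chosen in Section \ref{sec:stability}.

Fix a matrix $W_0\in\mathbb R^{q\times n}$, and let $\widetilde W_i\triangleq W_0-\widehat W_i$. In \cite{zegers}, $W_0$ is the ideal outer weight of a DNN that approximates $f$, but this interpretation is not needed here. The outer weights follow the projected gradient law
\begin{equation}
\dot{\widehat W}_i=\mu_i-\Gamma_iP_i,\qquad
\mu_i\triangleq-\Gamma_i\hat\sigma_ie_{3,i}^\top C_i,
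\label{update}
\end{equation}
where $\Gamma_i$ is positive definite and $P_i$, the correction made by the projection, is a continuous function of $(\widehat W_i,\mu_i)$. Any projection may be used for which, along solutions and for some constant $\bar\omega$,
\begin{equation}
\max_i\|\widehat W_i\|_F\leq\bar\omega,\qquad
\sum_i\langle\widetilde W_i,P_i\rangle\leq0.
\label{proj}
\end{equation}
These are exactly the properties of the projection invoked in \cite[footnote 4 and (28)]{zegers}.

Both are quickly verified for the standard continuous projection (see \cite{pomet,ioannou} and \cite[Definition 11]{lavretsky}). Suppose $\|W_0\|_F\leq\omega_0<\bar\omega$ with $\omega_0>0$, and $\|\widehat W_i(0)\|_F\leq\bar\omega$. This projection sets $P_i=0$ when $\|\widehat W_i\|_F\leq\omega_0$, and otherwise
\begin{equation}
P_i=p_i\frac{[\langle\widehat W_i,\mu_i\rangle]_+}{\langle\widehat W_i,\Gamma_i\widehat W_i\rangle}\widehat W_i,\quad
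p_i\triangleq\frac{[\|\widehat W_i\|_F^2-\omega_0^2]_+}{\bar\omega^2-\omega_0^2}.
\label{standard}
\end{equation}
If $\|\widehat W_i\|_F\geq\bar\omega$, then $p_i\geq1$ and hence $\langle\widehat W_i,\dot{\widehat W}_i\rangle\leq0$, which gives the first property. If $P_i\neq0$, then $P_i$ is a positive multiple of $\widehat W_i$ and $\|\widehat W_i\|_F>\|W_0\|_F$. The Cauchy--Schwarz inequality then yields $\langle W_0-\widehat W_i,P_i\rangle\leq0$, which gives the second.

To write the error system, define the residuals\footnote{These are the residuals of \cite{zegers}. There, $f=W_0^\top\sigma\circ\Phi+\varepsilon$ on $\mathcal D$ and $\chi_i=W_0^\top(\hat\sigma_i-\sigma(\Phi(x_0)))-\varepsilon(x_0)-d$, which equals $W_0^\top\hat\sigma_i-\dot x_0$ by \eqref{plant}.}
\begin{equation*}
\chi_i\triangleq W_0^\top\hat\sigma_i-\dot x_0,\qquad
\bar\chi\triangleq\chi-(I_{nN}-C^\top C)\widetilde W^\top\hat\sigma.
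\end{equation*}
Since $L1_N=0$, we have
\begin{equation}
z=-(L\otimes I_n)(e_1+e_2).
\label{z}
\end{equation}
Also, $\widehat W^\top\hat\sigma-1_N\otimes\dot x_0=\bar\chi-C^\top C\widetilde W^\top\hat\sigma$. Subtracting $\dot x_0$ from \eqref{observer} therefore gives
\begin{equation}
\dot e_1=-Ae_1-(L\otimes K_1)e_2+\bar\chi-C^\top C\widetilde W^\top\hat\sigma.
\label{error}
\end{equation}

\section{Stability Analysis}\label{sec:stability}
The signals $\dot x_0$, $\hat\sigma$, and $\widehat W$ have bounds that do not depend on $K_1$. Let $\bar\chi_{\max}$ and $\widetilde W_{\max}$ be any constants such that, at all times,
\begin{equation*}
\|\bar\chi\|\leq\bar\chi_{\max},\qquad
\tfrac12\tr(\widetilde W^\top\Gamma^{-1}\widetilde W)\leq\widetilde W_{\max}.
\end{equation*}
As in \cite{zegers}, the parameters satisfy
\begin{equation}
\begin{gathered}
\kappa,\delta,\epsilon>0,\qquad\rho\geq\bar\chi_{\max},\\
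\alpha\triangleq k_2-1/\kappa>0,\qquad k_1\triangleq k_2+\rho^2/\delta,
\end{gathered}
\label{params}
\end{equation}
and, with $b\triangleq\|L\otimes K_1\|$, the broadcast times are
\begin{equation}
\begin{gathered}
t_{k+1}^i\triangleq\inf\Big\{t>t_k^i:\phi_1\|e_{2,i}\|^2\geq\phi_2\|z_i\|^2+\frac\epsilon N\Big\},\\
\phi_1\triangleq\frac{k_2+\kappa b^2}2,\qquad
\phi_2\triangleq\frac{k_2}{4\|L\otimes I_n\|^2}.
\end{gathered}
\label{trigger}
\end{equation}

Broadcast times and training times are together called switching times. A solution is a continuous pair $(\hat x,\widehat W)$ that satisfies \eqref{observer} and \eqref{update} between switching times.\footnote{Between switching times the vector field is continuous, so its Filippov regularization is single-valued. The Filippov solutions considered in \cite{zegers} are therefore the same trajectories.} Let $[0,T)$ be the maximal interval on which a given solution exists and its switching times do not accumulate. Theorem \ref{thm:zeno} confirms that $T=\infty$.

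\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let the gain and parameters satisfy \eqref{gain} and \eqref{params}. Under the observer \eqref{observer}, the update law \eqref{update} with a projection satisfying \eqref{proj}, and the trigger \eqref{trigger},
\begin{equation}
\begin{aligned}
\|e_1(t)\|^2\leq{}&\Big(\|e_1(0)\|^2+\tr(\widetilde W^\top(0)\Gamma^{-1}\widetilde W(0))\Big)e^{-\alpha t}\\
&+2\Big(\widetilde W_{\max}+\frac{\epsilon+\delta/4}\alpha\Big)(1-e^{-\alpha t})
\end{aligned}
\label{bound}
\end{equation}
for all $t\in[0,T)$. In particular, the UUB estimate of \cite[Theorem 1]{zegers}, which has $\epsilon+\delta$ in place of $\epsilon+\delta/4$, holds.
\end{theorem}

\begin{proof}
Let $r\triangleq\|e_1\|$, $s\triangleq\|e_2\|$, and
\begin{equation*}
V\triangleq\tfrac12r^2+\tfrac12\tr(\widetilde W^\top\Gamma^{-1}\widetilde W).
\end{equation*}
Consider a time that is not a switching time. By \eqref{update}, the second term of $V$ has derivative $e_1^\top C^\top C\widetilde W^\top\hat\sigma+\sum_i\langle\widetilde W_i,P_i\rangle$. The first summand cancels the contribution of the last term in \eqref{error}, and the second is nonpositive. Hence, by \eqref{gain} and $\|\bar\chi\|\leq\rho$,
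\begin{equation}
\dot V\leq-k_1r^2+brs+\rho r.
\label{one}
\end{equation}
No agent is triggering, so summing over the agents gives $\phi_1s^2\leq\phi_2\|z\|^2+\epsilon$. By \eqref{z}, this implies
\begin{equation}
0\leq\tfrac{k_2}4(r+s)^2-\phi_1s^2+\epsilon.
\label{two}
\end{equation}
The sum of \eqref{one} and \eqref{two} is
\begin{equation*}
\begin{aligned}
\dot V\leq{}&-\Big(\frac{3k_2}4+\frac{\rho^2}\delta\Big)r^2+\Big(b+\frac{k_2}2\Big)rs\\
&-\Big(\frac{k_2}4+\frac{\kappa b^2}2\Big)s^2+\rho r+\epsilon\\
={}&-\frac\alpha2r^2+\epsilon+\frac\delta4\\
&-\frac{k_2(r-s)^2}4-\frac{(r-\kappa bs)^2}{2\kappa}-\frac{(2\rho r-\delta)^2}{4\delta}.
\end{aligned}
\end{equation*}
Discarding the last line and using $r^2/2\geq V-\widetilde W_{\max}$ leaves $\dot V\leq-\alpha(V-B)$, where $B\triangleq\widetilde W_{\max}+(\epsilon+\delta/4)/\alpha$. Thus, $e^{\alpha t}(V-B)$ is nonincreasing between switching times. It is continuous, so it is nonincreasing on $[0,T)$. Since $r^2\leq2V$, \eqref{bound} follows.
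\end{proof}

\begin{remark}
The three discarded squares are the remainders of three quadratic estimates made separately in \cite[(20), (31)--(33)]{zegers}. The set-valued steps \cite[(25)--(27)]{zegers}, and the results they cite, are replaced by the continuity of $V$.
\end{remark}

For completeness, we check that solutions exist for all time. The dwell-time estimate is that of \cite[Theorem 2]{zegers}.

\begin{theorem}\label{thm:zeno}
Under the hypotheses of Theorem \ref{thm:main}, all signals in \eqref{observer} and \eqref{update} are bounded, and $T=\infty$. If $\nu_i>0$ bounds $\|\dot{\hat x}_i\|$, then $t_{k+1}^i-t_k^i\geq\nu_i^{-1}\sqrt{\epsilon/(N\phi_1)}$.
\end{theorem}

\begin{proof}
By \eqref{bound} and Assumption \ref{a4}, $e_1$ and $\hat x$ are bounded on $[0,T)$. Then so are $\tilde x$, $z$, $e_3$, and the right-hand sides of \eqref{observer} and \eqref{update}. By \eqref{trigger}, $\hat x_i$ moves a distance of at least $\sqrt{\epsilon/(N\phi_1)}$ between consecutive broadcasts, which gives the dwell time. If $T$ were finite, there would be finitely many switching times before $T$, and $(\hat x,\widehat W)$ would have a limit at $T$. After any switches due at $T$, Peano's existence theorem would extend the solution, contradicting maximality.
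\end{proof}

\begin{remark}\label{rem:bounded}
If only the first property in \eqref{proj} is available, the familiar device of treating the DNN output as a disturbance applies, at the price of a different gain condition. Choose $\rho\geq\sqrt N(\bar\omega\sup\|\sigma\|+\sup\|\dot x_0\|)$ in \eqref{params}. The last two terms of \eqref{error} add up to $\widehat W^\top\hat\sigma-1_N\otimes\dot x_0$, whose norm is at most $\rho$. Hence, $V=r^2/2$ satisfies \eqref{one}, and the same proof gives \eqref{bound} with both weight terms deleted.
\end{remark}

\section{Analytical Example}\label{sec:example}
This section is not used in the proofs above. It shows that the second property in \eqref{proj} cannot be removed from Theorem \ref{thm:main}, even with the larger constant of \cite{zegers}. Consider the unweighted projection \cite[Definition 5]{lavretsky},
\begin{equation}
\dot{\widehat W}_i=\mu_i-p_i\frac{[\langle\widehat W_i,\mu_i\rangle]_+}{\|\widehat W_i\|_F^2}\widehat W_i.
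\label{euclid}
\end{equation}
It preserves the ball $\|\widehat W_i\|_F\leq\bar\omega$, by the argument given for \eqref{standard}. When $\Gamma_i$ is a multiple of the identity, as in the simulations of \cite{zegers}, it coincides with \eqref{update} and \eqref{standard}, so Theorem \ref{thm:main} applies. For other $\Gamma_i$, the bound can fail.

Let $n=m=1$, $N=2$, $a_{12}=C_1=C_2=1$, $d=0$, and $f(x)=\sat(-x/100)$, where $\sat$ clips to $[-1,1]$. Starting from $x_0(0)=-200$, the plant stays in $[-200,0]$, and $x_0(t)=t-200$ for $t\leq100$. Let $\sigma$ be the componentwise saturation on $\mathbb R^2$, and take
\begin{equation*}
\widehat\Phi_i(x)=\begin{bmatrix}-x/100\\0\end{bmatrix},\quad
W_0=\begin{bmatrix}1\\0\end{bmatrix},\quad
\Gamma_i=10^4\begin{bmatrix}1&3\\3&10\end{bmatrix},
\end{equation*}
so that $f=W_0^\top\sigma\circ\widehat\Phi_i$ exactly. Set $\omega_0=1$, $\bar\omega=\sqrt{10}/2$, $k_2=1$, $\kappa=2$, $\rho=0.1$, and $\delta=\epsilon=0.01$. Then $\alpha=1/2$, $k_1=2$, and $K_1=2$ satisfies \eqref{gain}. Initialize both agents with $e_{1,i}(0)=-1/4$ and $\widehat W_i(0)=[1/2,\ 3/2]^\top$. The agents evolve identically, so $z=0$ and
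\begin{equation}
\dot e_{1,i}=-2e_{1,i}+\widehat W_i^\top\hat\sigma_i-\dot x_0.
\label{scalar}
\end{equation}

The constants are admissible. Indeed, $|\widehat W_i^\top\hat\sigma_i-\dot x_0|\leq\bar\omega+1<3$, so $|e_{1,i}|\leq3/2$ for all time. Since $\bar\chi_i=f(\hat x_i)-f(x_0)$, it follows that $\|\bar\chi\|\leq0.015\sqrt2<\rho$. Moreover, $\|\widetilde W_i\|<3$ and $\|\Gamma_i^{-1}\|\leq11\cdot10^{-4}$, so one may take $\widetilde W_{\max}=0.01$.

On $[0,100]$, both $e_{1,i}$ and $\widehat W_i$ remain at their initial values. To verify this, note that these values give $\hat\sigma_i=[1,\ 0]^\top$, so the right-hand side of \eqref{scalar} is $\frac12+\frac12-1=0$. They also give $p_i=1$ and $\mu_i=5000\,\widehat W_i$, so the right-hand side of \eqref{euclid} vanishes. Therefore, $\|e_1(100)\|^2=0.125$. However, the right-hand side of \eqref{bound} at $t=100$, even with $\delta$ in place of $\delta/4$, is at most $0.145e^{-50}+0.1<0.11$.

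\section{Conclusion}\label{sec:conclusion}
Under the assumptions, gain conditions, and projection properties used in \cite{zegers}, the UUB estimate follows from the sum of two scalar inequalities, one supplied by the error dynamics and one by the trigger. Neither nonsmooth analysis nor an approximation theorem is required. The example shows that bounded weights alone do not yield this estimate, so the update law cannot also be eliminated from the proof without changing the hypotheses, as is done in Remark \ref{rem:bounded}.

\end{document}
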